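# Every Decomposition Mis-attributes in Finite Samples: Optimal Rates for Explaining Differences Between Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation of a gap in mean outcomes should not blame the covariates when their distribution is unchanged, nor the outcomes given covariates when those are unchanged. Quintero et al. (2025) showed that two popular functional decompositions break this rule even when both populations are known. We determine how well *any* method can obey it from $n$ observations per population. With $m$ covariate categories, the smallest possible worst-case misattribution has order $n^{-1/2}+\min\{m^{3/4}/n,\ m^{1/2}/n^{3/4},\ 1\}$. Finding the source of a fixed gap thus takes $m^{2/3}$ observations, whereas estimating the Kitagawa-Oaxaca-Blinder (KOB) decomposition takes at least $m/\log m$. With $d$ continuous covariates, $\beta$-smooth outcome models and an $\alpha$-smooth propensity score, we find the optimal exponent for all $\alpha\ge0$ and $\beta>0$, both for arbitrary covariate distributions and for bounded densities. For arbitrary distributions, misattribution can be held to $n^{-1/2}$ if and only if $\alpha+3\beta\ge d$ or $\alpha+\beta\ge d/2$. The same exponents govern estimation of the easiest population decomposition that obeys the rule.

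## 1 Introduction

**Motivating Examples.**

1. An auditor finds more readmissions at hospital H than at hospital K. Hospital H replies that its care is identical and only its patients differ. A regulator maintains that the patients are alike and only the care differs. Most diagnosis profiles in the records appear once or twice. Can the auditor tell who is right?

2. An economist studies a wage gap between two regions using several continuous worker traits. Her fitted wage models differ, but they were trained on different workers, and would differ even under a common pay schedule. Could a better method stop this artifact from being reported as unequal pay?

Both analysts need a guarantee proposed by Quintero et al. (2025): an ingredient that the populations share should receive no share of the gap. Those authors show that extensions of the KOB decomposition built on functional ANOVA or Accumulated Local Effects fail this requirement, and they call for decompositions that meet it in applications. Their analysis takes the covariate distributions and regression functions as given. In an application these must be learned from data.

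We show that no method meets the requirement once it must learn from data, and we find how close the best method comes. Our lower bounds hold for every choice of learner, reference population, functional decomposition and ordering of swaps.

One might expect the answer to be the error of estimating the KOB decomposition. It can be polynomially smaller. With $m$ categories, root-$n$ estimation fails once $m\gg\sqrt n\log n$, yet root-$n$ attribution remains possible up to $m\asymp n^{2/3}$. With $\beta$-smooth outcome models and no smoothness in the covariate distributions, root-$n$ estimation requires $\beta\ge d/2$. The optimal misattribution there is $n^{-1/2}+n^{-3\beta/(2d)}$, so the threshold for attribution is $\beta=d/3$.

Section 2 reviews earlier work. Section 3 defines misattribution in samples and relates it to population decompositions. Section 4 gives two examples of failure. Section 5 states the optimal rates, and Section 6 discusses their scope. The longer proofs are in the appendices.

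## 2 Related work and notation

### 2.1 Notation

Populations $H$ and $K$ are laws of $(X,Y)$ on $\mathcal X\times[-1,1]$. Their covariate distributions are $H_X,K_X$ and their regression functions are $f^H,f^K$. The *gap* is $\Gamma=\mathbb E_K[Y]-\mathbb E_H[Y]$. We observe independent samples of size $n$ from each population. The difference $\hat\Gamma$ of sample means satisfies $\mathbb E|\hat\Gamma-\Gamma|\le\sqrt{2/n}$.

Let $P=(H_X+K_X)/2$, and define the *imbalance* $t$ by
$$dK_X=(1+t)\,dP,\qquad dH_X=(1-t)\,dP .$$
Thus $(1+t)/2$ is the propensity score. Throughout we assume the overlap condition $|t|\le1/2$.

We write $x_+=\max(x,0)$ and $\operatorname{clip}(x,v)=\max(-v,\min(x,v))$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $m$ or the populations.

### 2.2 Kitagawa-Oaxaca-Blinder decomposition

In nonparametric form, the KOB decomposition (Kitagawa, 1955; Oaxaca, 1973; Blinder, 1973) is
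$$\delta^X=\int f^*\,d(K_X-H_X)=2\int f^*t\,dP,\qquad \delta^{Y|X}=\Gamma-\delta^X .\tag{1}$$
The reference $f^*$ may be $f^H$, $f^K$, or the pooled regression $\mu=\frac{1+t}2f^K+\frac{1-t}2f^H$. The choice can reverse conclusions (Quintero et al., 2026). Detailed decompositions, including those of Quintero et al. (2025) and Koh (2026), refine a two-part split of the gap.

### 2.3 Estimating adjusted means

Estimating (1) with $f^*=f^K$ amounts to estimating the adjusted mean $\int f^K dP$, a problem usually studied with random group sizes. For $m\lesssim n\log n$ categories, Zeng et al. (2024) prove that the root mean squared error is at least of order $n^{-1/2}+m/(n\log n)$. Tan and Syrgkanis (2026) report a matching estimator. In Hölder models, Robins et al. (2009) show that root-$n$ estimation is impossible when $\alpha+\beta<d/2$. Upper bounds of order $n^{-1/2}+n^{-(\alpha+\beta)/d}$ are familiar for related functionals (Robins et al., 2008; Newey and Robins, 2018).

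These results concern a fixed estimand. A method that only has to avoid misattribution may report anything when both ingredients change, so the lower bounds need not apply to it.

### 2.4 Distribution testing

Testing $H_X=K_X$ against total variation distance $\varepsilon$ on $m$ categories takes order $m^{2/3}\varepsilon^{-4/3}+m^{1/2}\varepsilon^{-2}$ observations (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Do Ba et al. (2011) combine such tests across scales for the earth mover's distance. These problems have no outcomes, and Theorem 2 shows that outcomes change the rate. Testing whether $Y\mid X$ is shared is conditional independence testing (Canonne et al., 2018; Shah and Peters, 2020), where the alternative need not satisfy $H_X=K_X$.

We borrow several devices. Masking rare categories behind common ones is due to Batu et al. and Valiant. Perturbing the propensity and the outcome by bumps with a shared sign follows Robins et al. (2009). Moment matching for Poisson mixtures follows Wu and Yang (2016). The main new step in our lower bounds is to combine these while keeping $Y\mid X$ exactly shared under one hypothesis and the law of $X$ exactly shared under the other.

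## 3 Decompositions of population differences from samples

A *model* $\mathcal P$ is a set of pairs $(H,K)$. In two submodels the correct explanation is unambiguous:
$$\mathcal P^X=\{(H,K)\in\mathcal P: f^H=f^K\ \ P\text{-a.e.}\},\qquad \mathcal P^{Y|X}=\{(H,K)\in\mathcal P:H_X=K_X\}.$$

**Definition 1.** A *population decomposition* is a pair of functions $\delta^X,\delta^{Y|X}$ on $\mathcal P$ with sum $\Gamma$. It is *valid* if $\delta^{Y|X}=0$ on $\mathcal P^X$ and $\delta^X=0$ on $\mathcal P^{Y|X}$.

All three versions of (1) are valid.

**Definition 2.** A *sample decomposition* is a pair of possibly randomized statistics $\hat\delta^X,\hat\delta^{Y|X}$ with sum $\hat\Gamma$. Its *misattribution risk* is
$$\max\Big\{\sup_{\mathcal P^X}\mathbb E|\hat\delta^{Y|X}|,\ \sup_{\mathcal P^{Y|X}}\mathbb E|\hat\delta^X|\Big\}.$$
We write $M_n(\mathcal P)$ for the infimum of this risk over all sample decompositions.

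A detailed decomposition yields a sample decomposition by summing its terms of each kind. By the triangle inequality, $M_n$ is also a lower bound on the total size of its misattributed terms.

Definition 2 involves only pairs in which a single ingredient changes. It nevertheless controls estimation over the whole model.

**Theorem 1 (The easiest valid decomposition).** *Let $\mathcal P$ be any model.*

*(a) For every valid decomposition and every estimator $\hat\delta^X$,*
$$\sup_{\mathcal P}\mathbb E|\hat\delta^X-\delta^X|\ge M_n(\mathcal P)-\sqrt{2/n}.$$

*(b) Suppose $M_n(\mathcal P)\lesssim n^{-\theta}$ with $0<\theta<1/2$. Then there is a valid decomposition, not depending on $n$, that can be estimated with $\sup_{\mathcal P}\mathbb E|\hat\delta^X-\delta^X|\lesssim n^{-\theta}$. For $\theta=1/2$ the same holds with an extra factor $\log(2n)$.*

Appendix A contains the proof. The polynomial exponent of $M_n$ is therefore the best estimation exponent available to an analyst who may choose any valid decomposition.

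## 4 Failure of decompositions computed from samples

Our first example shows that a valid decomposition can misattribute badly once it is estimated.

**Example 1 (Plug-in KOB).** Let $H_X=K_X$ be uniform on $m=n$ categories, with $Y=1$ in $K$ and $Y=-1$ in $H$. With category counts $n_x^H,n_x^K$, the plug-in version of (1) with pooled reference is
$$\hat\delta^X=\frac1n\sum_{x\text{ observed}}\frac{(n_x^K-n_x^H)^2}{n_x^K+n_x^H}.$$
About $2e^{-2}n$ categories are observed exactly once, and each contributes $1/n$. So a constant share of the gap goes to covariates that did not change.

Theorem 2 will reduce this error to order $n^{-1/4}$. The next failure affects every method.

**Example 2 (Two worlds).** Split $m$ categories into pairs, called cells, and let $P$ be uniform. Within each cell, let $s(x)$ take the values $+1$ and $-1$ in an independent random order. Take $Y\in\{-1,1\}$ and compare:

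- World X: $t=s/2$ and $f^H=f^K=s/2$.
- World Y: $t=0$, $f^K=s/2+1/4$ and $f^H=s/2-1/4$.

The gap is $1/2$ in both. It is due entirely to covariates in World X and entirely to outcomes given covariates in World Y. After averaging over $s$, an observation that is alone in its cell has the same law in the two worlds. No method can separate them until some cell is sampled twice, which takes order $\sqrt m$ observations.

## 5 How much must a decomposition misattribute?

### 5.1 The discrete setting

Let $\mathcal D(m)$ contain all pairs with $\mathcal X=\{1,\dots,m\}$.

**Theorem 2 (Discrete covariates).** *For all $n,m\ge1$, with universal constants,*
$$M_n(\mathcal D(m))\asymp\frac1{\sqrt n}+\min\Big\{\frac{m^{3/4}}n,\ \frac{m^{1/2}}{n^{3/4}},\ 1\Big\}.$$

The lower bound is proved in Appendix B.3 and the upper bound in Appendix C.1.

Misattribution can be made to vanish exactly when $m=o(n^{3/2})$, and can be held to the size of sampling noise exactly when $m=O(n^{2/3})$. At $m=n^{2/3}$, adjusted means cannot be estimated more accurately than $n^{-1/3}/\log n$, and a test of covariate balance resolves only distances of order $n^{-1/3}$. The optimal rate $n^{-1/2}$ beats both.

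The optimal method is simple. In categories observed at least twice, it uses a leave-one-out KOB estimate. It then assigns the gap among once-observed categories to the covariates, up to a cap. The cap measures how often the two members of a twice-observed category come from the same population. When both ingredients change, the method still estimates (1), with pooled reference, to within $O(n^{-1/2}+m/n)$.

Theorem 2 also identifies the outcome models for which misattribution can vanish at all. A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are levels $c_i$ such that every sign vector $\sigma$ has some $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x_i)-c_i)\ge\gamma$ for all $i$. Alon et al. (1997) prove that a bounded class obeys a uniform law of large numbers, uniformly over distributions, exactly when its $\gamma$-shattered sets have bounded size for each $\gamma>0$. Call such a class *learnable*.

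**Corollary 1.** *Let $\mathcal F$ be a convex, symmetric, pointwise measurable class of functions into $[-1,1]$, and let $\mathcal P$ contain all pairs with $f^H,f^K\in\mathcal F$. Then $M_n(\mathcal P)\to0$ if and only if $\mathcal F$ is learnable.*

*Proof.* Suppose $\mathcal F$ $\gamma$-shatters $m$ points. Restrict the functions $(f_\sigma-f_{-\sigma})/2\in\mathcal F$ to these points. Every linear functional $u$ reaches at least $\gamma\|u\|_1$ on one of them, so their convex hull contains $[-\gamma,\gamma]^m$. Scaling $Y$ by $\gamma$ gives $M_n(\mathcal P)\ge\gamma M_n(\mathcal D(m))$. If $m$ can be arbitrarily large, then $M_n(\mathcal P)\gtrsim\gamma$ for every $n$.

Conversely, take $\hat\delta^X=\operatorname{clip}(\hat\Gamma,V)$, where $V$ is the supremum over $f\in\mathcal F$ of the difference between the two sample means of $f(X)$. The risk is at most $\sqrt{2/n}$ plus the expected uniform deviations of the two samples. These tend to zero if $\mathcal F$ is learnable. ∎

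### 5.2 The continuous setting

Let $\mathcal X=[0,1]^d$. For $\gamma>0$, let $C^\gamma$ be a Hölder ball of fixed positive radius. The radius bounds all derivatives of order less than $\gamma$, and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the derivatives of order $\lceil\gamma\rceil-1$. For $\alpha\ge0$ and $\beta>0$ we consider two models.

- $\mathcal A(\alpha,\beta)$ contains all pairs with $f^H,f^K\in C^\beta$ and $t\in C^\alpha$. The distribution $P$ is arbitrary, and $\alpha=0$ means that $t$ is restricted only by overlap.
- $\mathcal B(\alpha,\beta)$ is the submodel in which $P$ has a Lebesgue density between $1/2$ and $2$.

Constants may now depend on $\alpha,\beta,d$ and the radius, and we take $n\ge2$.

**Theorem 3 (Arbitrary covariate distributions).** *If $\alpha<d/4$, then*
$$M_n(\mathcal A(\alpha,\beta))\asymp n^{-1/2}+n^{-\frac{3(\alpha+\beta)}{2d+4\alpha}}.$$
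*If $\alpha\ge d/4$, then*
$$n^{-1/2}+(n\log n)^{-\frac{\alpha+\beta}d}\ \lesssim\ M_n(\mathcal A(\alpha,\beta))\ \lesssim\ n^{-1/2}+n^{-\frac{\alpha+\beta}d}.$$
*In particular, $M_n\asymp n^{-1/2}$ if and only if $\alpha+3\beta\ge d$ or $\alpha+\beta\ge d/2$.*

**Theorem 4 (Bounded densities).** *If $\alpha<d/4$, then*
$$M_n(\mathcal B(\alpha,\beta))\asymp n^{-1/2}+n^{-\frac{2(\alpha+\beta)}{d+4\alpha}},$$
*except that the upper bound carries a factor $\log n$ when $\beta=d/4$. If $\alpha\ge d/4$, then for some constant $C$,*
$$n^{-1/2}+n^{-\frac{\alpha+\beta}d}e^{-C\sqrt{\log n}}\ \lesssim\ M_n(\mathcal B(\alpha,\beta))\ \lesssim\ n^{-1/2}+n^{-\frac{\alpha+\beta}d}.$$

Appendix B.4 proves the lower bounds, and Appendices C.2–C.4 prove the upper bounds.

Example 2 explains the change at $\alpha=d/4$. Two observations in one cell offer two leading clues that we are in World X. Their population labels are correlated, and the label of one is correlated with the outcome of the other. The second clue is linear in $t$. We erase it, while preserving a gap, by reversing the sign of $t$ in cells of suitably chosen masses. The first clue is quadratic in $t$, so it cannot be cancelled and can only be buried in noise. When $\alpha\ge d/4$, the imbalance at the spacing $n^{-1/d}$ of the data is at most of order $n^{-1/4}$, which is already that faint. When $\alpha<d/4$, the clue stays visible at much finer scales, and a good method exploits it.

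Using this clue does not require giving up the KOB estimand. Any estimator of it can be corrected.

**Proposition 1.** *Let $\alpha<d/4$, and let $\varepsilon_n$ be the upper bound of Theorem 3 or 4 for the model at hand. Let $\delta^X$ be (1) with $f^*=f^K$. Suppose an estimator $\tilde\delta\in[-2,2]$ satisfies $\Pr(|\tilde\delta-\delta^X|>\omega_n)\le n^{-1/2}$ throughout the model. Then some sample decomposition has misattribution risk $\lesssim\varepsilon_n$ and satisfies $\mathbb E|\hat\delta^X-\delta^X|\lesssim\omega_n+\varepsilon_n$ throughout the model.*

The correction is given in Appendix C.3.

## 6 Conclusion

No choice of decomposition removes misattribution once the populations must be learned from data. We found the unavoidable amount up to constants for discrete covariates, and its exact polynomial exponent in two Hölder models. Deciding which ingredient changed can require far less data than adjusting for covariates.

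Our lower bounds apply to all detailed decompositions, but our upper bounds concern only the split between $X$ and $Y\mid X$. Optimal rates for individual features remain open. In the continuous setting our methods use the smoothness parameters, and some of the bounds differ by the subpolynomial factors shown in Theorems 3 and 4.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.

Blinder, A. (1973). Wage discrimination: reduced form and structural estimates. *J. Human Resources* 8.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

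Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Kitagawa, E. (1955). Components of a difference between two rates. *JASA* 50.

Koh, H. (2026). Model-agnostic decomposition of the difference in mean response between two groups via game-theoretic attribution with minimum-switching-distortion coupling. arXiv:2611.38556.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Oaxaca, R. (1973). Male-female wage differentials in urban labor markets. *Int. Econ. Rev.* 14.

Quintero, M., Stephenson, W., Shreekumar, A. and Broderick, T. (2025). Common functional decompositions can mis-attribute differences in outcomes between populations. arXiv:2504.16864.

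Quintero, M., Shreekumar, A., Stephenson, W. and Broderick, T. (2026). Do covariates explain why these groups differ? The choice of reference group can reverse conclusions in the Oaxaca-Blinder decomposition. arXiv:2603.29972.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

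Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proof of Theorem 1

For (a), set $\hat\delta^{Y|X}=\hat\Gamma-\hat\delta^X$. By validity, the misattribution risk is at most $\sup_{\mathcal P}\mathbb E|\hat\delta^X-\delta^X|+\sqrt{2/n}$.

For (b), we assemble an estimand from tests, in the spirit of the estimators of Donoho and Liu (1991). Put $e_i=A2^{-i\theta}$ for $i\ge0$, with $A\ge2$. Take a sample decomposition for sample size $2^i$ with risk $\lesssim2^{-i\theta}$, and let
$$q_i(H,K)=\Pr(|\hat\delta^X|>e_{i+1}/2).$$
If $A$ is large, Markov's inequality gives $q_i\le1/3$ on $\mathcal P^{Y|X}$. It also gives $q_i\ge2/3$ on $\mathcal P^X$ whenever $|\Gamma|>e_{i+1}$.

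Let $s_i(x)=\operatorname{clip}(x,e_i)-\operatorname{clip}(x,e_{i+1})$. Each $s_i$ is nondecreasing, bounded by $e_i$, and zero on $[-e_{i+1},e_{i+1}]$. Moreover $\sum_is_i(x)=x$ on $[-2,2]$. With $\psi(q)=\min\{1,(3q-1)_+\}$, define
$$\delta^X=\sum_{i\ge0}s_i(\Gamma)\psi(q_i).$$
This equals $0$ on $\mathcal P^{Y|X}$ and $\Gamma$ on $\mathcal P^X$, so it is valid.

For $2^i\le n$, let $\hat q_i$ be the frequency of the event defining $q_i$ over $\lfloor n/2^i\rfloor$ disjoint batches. Estimate $\delta^X$ by $\sum_{2^i\le n}s_i(\hat\Gamma)\psi(\hat q_i)$. Monotonicity gives $\sum_i|s_i(\hat\Gamma)-s_i(\Gamma)|=|\hat\Gamma-\Gamma|$. The expected error is therefore at most
$$\sqrt{2/n}+3\sum_{2^i\le n}e_i\sqrt{2^i/n}+\sum_{2^i>n}e_i ,$$
which has the stated order. ∎

## B Lower bounds

Each model in Theorems 2–4 contains a pair with $H=K$ and $Y$ a fair sign independent of $X$. This pair lies in both submodels, and $|\hat\delta^X|+|\hat\delta^{Y|X}|\ge|\hat\Gamma|$. Hence
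$$M_n\gtrsim n^{-1/2}.\tag{2}$$
By adjusting constants, we may now assume that $n$ is large.

### B.1 Two random worlds

Let $\mathcal X$ consist of $m$ *cells*, each a copy of a probability space $(\mathcal U,\nu)$. Fix $\varphi:\mathcal U\to[-1,1]$ with $\int\varphi\,d\nu=0$ and $v=\int\varphi^2d\nu>0$. Fix also $0<b\le1/2$.

Each cell independently receives a fair sign $\sigma$ and an independent *type* $\tau$ from a finite list. Type $\tau$ has probability $\pi_\tau$, mass $\lambda_\tau>0$ and amplitude $a_\tau\in[-1/2,1/2]$. On a cell with mass $\lambda$ and amplitude $a$, define two intensities for $(u,g,y)\in\mathcal U\times\{-1,1\}^2$, relative to $\nu$ times the uniform law:
$$\begin{aligned}
\text{World X:}&\quad\lambda\,(1+\sigma a\varphi(u)g)(1+\sigma b\varphi(u)y),\\
\text{World Y:}&\quad\lambda\,(1+\sigma b\varphi(u)y+ab\varphi(u)^2gy).
\end{aligned}$$
Both are positive. Let $\Lambda$ be the sum of the cell masses. Since $\varphi$ has mean zero, the parts $g=1$ and $g=-1$ each have total mass $\Lambda/2$. Normalizing them defines $K$ and $H$.

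In both worlds, $P$ equals $(\lambda/\Lambda)\nu$ on the cell. In World X we have $t=\sigma a\varphi$ and $f^H=f^K=\sigma b\varphi$. In World Y we have $t=0$ and $f^K,f^H=\sigma b\varphi\pm ab\varphi^2$. In both,
$$\Gamma=\frac{2vb}{\Lambda}\sum_{\text{cells}}\lambda a .\tag{3}$$

Suppose we observe a Poisson process with one of these intensities. The data in a cell are a count $N$ and $N$ points. Let $q_X,q_Y$ be their densities in the two worlds, averaged over type and sign. The base measure is counting measure for $N$ and the $N$-fold reference law for the points. Put
$$\chi=\int\frac{(q_X-q_Y)^2}{q_X+q_Y}.$$

**Lemma 1.** *Let $\mathcal P$ be a model of Theorems 2–4 containing all the pairs constructed. Suppose $n\ge40$ and $m\chi\le1/100$. Suppose also that $\Lambda\ge4n$ and $\Gamma\ge\varepsilon$ hold together with probability at least $0.9$. Then $M_n(\mathcal P)\gtrsim\varepsilon$.*

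*Proof.* The cells are independent and $\int(\sqrt{q_X}-\sqrt{q_Y})^2\le\chi$. So the two averaged laws of the process are within total variation distance $\sqrt{m\chi}\le0.1$. The two error probabilities of any test then sum to at least $0.9$.

Take a sample decomposition with risk $\mathsf R$. Apply it to $n$ randomly chosen points of each label, when available, and declare World X if $\hat\delta^X>\varepsilon/2$. Given the types and signs, the chosen points are independent samples from $H$ and $K$. If $\Lambda\ge4n$, Chebyshev's inequality shows that too few points are available with probability at most $4/n$. By Markov's inequality, the error probabilities sum to at most
$$2\Big(0.1+\frac4n\Big)+\frac2\varepsilon\Big(2\mathsf R+\sqrt{2/n}\Big).$$
Thus $2\mathsf R+\sqrt{2/n}\ge\varepsilon/4$, and (2) gives $\mathsf R\gtrsim\varepsilon$. ∎

### B.2 The distance between the worlds

Write $w_\tau=\pi_\tau\lambda_\tau a_\tau$. A type with $(\lambda,a)=(1,0)$ is called *masking*, and its probability is denoted $\pi_*$.

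**Lemma 2.** *The following hold with universal constants.*

*(a) Suppose there is a masking type, and only one type has nonzero amplitude. If the latter has mass $\lambda\le1$, then $\chi\lesssim\lambda^4/\pi_*$.*

*(b) Suppose $\lambda_\tau|a_\tau|\le1$ for all $\tau$, and $\sum_\tau w_\tau\lambda_\tau^j=0$ for $j=1,\dots,L$. Then*
$$\chi\lesssim\sum_\tau|w_\tau|\sum_{j>L}\frac{(2\lambda_\tau)^j}{j!}+\sum_\tau\pi_\tau\lambda_\tau^2a_\tau^4 .$$

*(c) If there is a masking type in (b), then one term of the last sum having $\lambda_\tau\le1$ may be replaced by $\lambda_\tau^4a_\tau^4/\pi_*$.*

*Proof.* Write $p_\lambda(N)=e^{-\lambda}\lambda^N/N!$ and $\varphi_i=\varphi(u_i)$, and set
$$B_\sigma=\prod_{i\le N}(1+\sigma b\varphi_iy_i),\qquad \xi_i=\sigma\varphi_ig_i,\qquad \zeta_i=\frac{b\varphi_i^2g_iy_i}{1+\sigma b\varphi_iy_i}.$$
Given the type and sign, the two densities are
$$p_\lambda(N)B_\sigma\prod_i(1+a\xi_i)\qquad\text{and}\qquad p_\lambda(N)B_\sigma\prod_i(1+a\zeta_i).$$
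For fixed $N$, $B_\sigma$ is a product probability density. Under it, $\xi_i$ and $\zeta_i$ have mean zero, being odd in $g_i$. Both are bounded by $1$. When $N=1$,
$$B_\sigma(\xi_1-\zeta_1)=\sigma\varphi_1g_1,\tag{4}$$
which averages to zero over $\sigma$.

(a) By (4), $q_X=q_Y$ when $N\le1$. For larger $N$, use $|q_X-q_Y|\le p_\lambda(N)2^N\mathbb E_\sigma B_\sigma$ and $q_Y\ge\pi_*p_1(N)\mathbb E_\sigma B_\sigma$. Since
$$p_\lambda(N)^2/p_1(N)\le e\lambda^{2N}/N!,\tag{5}$$
summing over $N\ge2$ proves the claim.

(b) Split $q_X-q_Y=\ell+r$, where
$$\ell=\Big(\sum_\tau\pi_\tau a_\tau p_{\lambda_\tau}(N)\Big)\mathbb E_\sigma\Big[B_\sigma\sum_i(\xi_i-\zeta_i)\Big],\qquad r=\sum_{\tau,\sigma}\frac{\pi_\tau}2p_{\lambda_\tau}(N)B_\sigma R_{\tau\sigma},$$
and
$$R_{\tau\sigma}=\sum_{I\subseteq\{1,\dots,N\},\,|I|\ge2}a_\tau^{|I|}\Big(\prod_{i\in I}\xi_i-\prod_{i\in I}\zeta_i\Big).$$
With $D=q_X-q_Y$ and $S=q_X+q_Y$, we have $|D|\le S$ and so
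$$\frac{D^2}S=\frac{(\ell+r)D}S\le|\ell|+\frac{r^2+D^2}{2S}.$$
It follows that
$$\chi\le2\int|\ell|+\int r^2/q_Y.\tag{6}$$

By (4), $\ell$ vanishes for $N\le1$. Using $Np_\lambda(N)=\lambda p_\lambda(N-1)$,
$$\int|\ell|\le2\sum_{i\ge1}\Big|\sum_\tau w_\tau p_{\lambda_\tau}(i)\Big|.$$
Expand $p_\lambda(i)=\sum_{j\ge i}(-1)^{j-i}\binom ji\lambda^j/j!$. The powers $1\le j\le L$ cancel by hypothesis. Since $\sum_i\binom ji\le2^j$, the remaining powers give the first term in (b).

For the remainder, we use $(\sum r_k)^2/\sum s_k\le\sum r_k^2/s_k$, valid for $s_k>0$. Pair each $(\tau,\sigma)$ summand of $r$ with the $(\tau,\sigma)$ summand of $q_Y$, which is at least $\frac12\pi_\tau p_{\lambda_\tau}(N)B_\sigma(1-|a_\tau|)^N$. Products of the $\xi_i$ over distinct sets are orthogonal under $B_\sigma$, as are products of the $\zeta_i$. Dropping the subscript $\tau$,
$$\int B_\sigma R_{\tau\sigma}^2\le4\sum_{j\ge2}\binom Nja^{2j}\le4\binom N2a^4(1+a^2)^{N-2}.\tag{7}$$
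For $|a|\le1/2$ we have $(1+a^2)/(1-|a|)\le1+3|a|$. So the type contributes at most
$$16\pi a^4\sum_Np_\lambda(N)\binom N2(1+3|a|)^{N-2}=8\pi\lambda^2a^4e^{3\lambda|a|}$$
to $\int r^2/q_Y$. With (6), this proves (b).

(c) The masking type has $R_{\tau\sigma}=0$, so its summands $\frac12\pi_*p_1(N)B_\sigma$ of $q_Y$ were not needed above. Pair the chosen type with these instead, and apply (5) and (7). ∎

### B.3 Proof of the lower bound in Theorem 2

The risk $M_n(\mathcal D(m))$ is nondecreasing in $m$, and the claimed rate changes by a bounded factor when $m$ doubles. In view of (2), it suffices to treat $\mathcal D(2m)$ with $n^{2/3}\le m\le n^{3/2}$.

Use $m$ cells of two categories each, with $\nu$ uniform, $\varphi=\pm1$ and $b=1/2$. Put $s=\min(m,n)$ and $\lambda_0=\eta s^{1/4}m^{-1/2}$ for a small constant $\eta$. There are three types:

- a rare type $(\lambda,a)=(\lambda_0,1/2)$, with probability $1/4$;
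- a masking type, with probability $s/(4m)$;
- a filler type $(16n/m,0)$, with the remaining probability, which is at least $1/2$.

Lemma 2(a) gives $m\chi\lesssim m^2\lambda_0^4/s=\eta^4$.

With probability tending to one, there are at least $m/8$ rare cells and at least $m/4$ filler cells. The latter ensures $\Lambda\ge4n$. Also $\mathbb E\Lambda\le m\lambda_0+s+16n\le18n$, so $\Lambda\le360n$ with probability at least $0.95$. By (3) and Lemma 1,
$$M_n\gtrsim m\lambda_0/n\asymp m^{1/2}\min(m,n)^{1/4}/n .\qquad∎$$

### B.4 Proof of the lower bounds in Theorems 3 and 4

The cancellations in Lemma 2(b) come from a classical fact.

**Lemma 3.** *Let $I$ be a compact interval, and let $x_0$ lie $z>1$ half-lengths from its center. For each $L$, there are finitely many $x_i\in I$ and nonzero weights $c_i$ such that $\sum c_iq(x_i)=q(x_0)$ for all polynomials $q$ of degree at most $L$, and $\sum|c_i|\le(z+\sqrt{z^2-1})^L$.*

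*Proof.* The extremal property of the Chebyshev polynomial $T_L$ gives $|q(x_0)|\le T_L(z)\sup_I|q|$, and $T_L(z)\le(z+\sqrt{z^2-1})^L$. By the Hahn–Banach theorem, evaluation at $x_0$ is represented by a signed measure on $I$ of at most this norm. Carathéodory's theorem makes its support finite. ∎

Divide $[0,1]^d$ into $m$ equal cubes, where $m$ is a $d$-th power. Let $\nu$ be uniform on the unit cube, and let $\varphi$ be smooth with compact support in its interior. Put
$$a=\eta m^{-\alpha/d},\qquad b=\eta m^{-\beta/d}.$$
All amplitudes below satisfy $|a_\tau|\le a$. For a small constant $\eta$, every pair in either world then belongs to $\mathcal A(\alpha,\beta)$.

**Arbitrary distributions.** Let $L=\lceil2\log n\rceil$ and $\lambda_0=4n/m$. We will choose $m$ so that $\lambda_0\le1/(270L)$. Apply Lemma 3 with $I=[1/(15L),L/15]$ and $x_0=\lambda_0$. It gives nodes $\lambda_i\in I$, $i\ge1$, and weights with
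$$\sum|c_i|\le\Big(\frac{L+1}{L-1}\Big)^L\le9 .$$
Use the following types.

| Type | Mass | Amplitude | Probability |
|---|---|---|---|
| rare | $\lambda_0$ | $a$ | $1/2$ |
| compensating, $i\ge1$ | $\lambda_i$ | $-\operatorname{sign}(c_i)\,a\lambda_0/\lambda_i$ | $\lvert c_i\rvert\lambda_0/(2\lambda_i)$ |
| masking | $1$ | $0$ | $\lambda_0$ |
| filler | $\lambda_0$ | $0$ | the remainder |

The probabilities are legitimate because $\sum|c_i|\lambda_0/\lambda_i\le135L\lambda_0\le1/2$.

The rare type has $w_0=\lambda_0a/2$, and the compensating types have $w_i=-w_0c_i\lambda_0/\lambda_i$. Taking $q(x)=x^{j-1}$ in Lemma 3 shows that $\sum_\tau w_\tau\lambda_\tau^j=0$ for $1\le j\le L$. The gap survives this cancellation, since $\sum_{i\ge1}|w_i|\le w_0/2$.

Every mass is at least $\lambda_0$, so $\Lambda\ge4n$. Also $\mathbb E\Lambda\le7m\lambda_0=28n$. The sum in (3) has mean at least $m\lambda_0a/4$ and variance at most $m\lambda_0^2a^2$. By the Markov and Chebyshev inequalities, $\Gamma\gtrsim ab$ with probability at least $0.9$.

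For $\lambda\le L/15$ we have $\sum_{j>L}(2\lambda)^j/j!\le\sum_{j>L}(2e/15)^j\le e^{-L}$. Lemma 2(b), with part (c) applied to the rare type, now gives
$$m\chi\lesssim ne^{-L}+m\lambda_0^3a^4\,(1+\lambda_0^2L^3).$$

If $\alpha<d/4$, take $m\asymp n^{3d/(2d+4\alpha)}$. Then $\lambda_0$ decays polynomially and $m\lambda_0^3a^4\asymp\eta^4$.

If $\alpha\ge d/4$, take $m\asymp n\log n$ with $m\ge1080nL$. Then $ma^4\le\eta^4$ and $\lambda_0\lesssim1/L$, so $m\chi\to0$.

In both cases Lemma 1 applies for small $\eta$. It gives $M_n\gtrsim m^{-(\alpha+\beta)/d}$, as claimed in Theorem 3.

**Bounded densities.** Apply Lemma 3 with $I=[1,2]$ and $x_0=0$, for an $L$ chosen below. Then
$$\sum c_i=1,\qquad\sum c_ix_i^j=0\quad(1\le j\le L),\qquad\|c\|_1\le6^L .$$
With $\lambda_0=4n/m$, give type $i$ mass $\lambda_0x_i$, amplitude $\operatorname{sign}(c_i)a/x_i$ and probability $|c_i|/\|c\|_1$. All masses are within a factor two of each other, so every pair lies in $\mathcal B(\alpha,\beta)$ and $4n\le\Lambda\le8n$.

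Here $w_i=\lambda_0ac_i/\|c\|_1$, so the moment conditions hold. The sum in (3) has mean $m\lambda_0a/\|c\|_1$ and variance at most $m\lambda_0^2a^2$. If $36^L=o(m)$, then $\Gamma\gtrsim6^{-L}ab$ with probability tending to one. For $4\lambda_0\le1$, Lemma 2(b) gives
$$m\chi\lesssim n(4\lambda_0)^{L+1}+n^2a^4/m .$$

If $\alpha<d/4$, take $m\asymp n^{2d/(d+4\alpha)}$ and a large constant $L$. The first term tends to zero and the second is of order $\eta^4$.

If $\alpha\ge d/4$, take $m\asymp ne^{\sqrt{\log n}}$ and $L=\lceil2\sqrt{\log n}\rceil$. Both terms tend to zero.

In both cases $36^L=o(m)$, and Lemma 1 gives $M_n\gtrsim6^{-L}m^{-(\alpha+\beta)/d}$, as claimed in Theorem 4. ∎

## C Upper bounds

Since $M_n\le2$, we may assume $n\ge4$. We always set $\hat\delta^{Y|X}=\hat\Gamma-\hat\delta^X$. It then suffices to bound $\mathbb E|\hat\delta^X|$ on $\mathcal P^{Y|X}$ and $\mathbb E|\hat\delta^X-\Gamma|$ on $\mathcal P^X$.

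For each $i\le n$, draw a fair sign $G_i$. Keep the $i$-th observation from $K$ if $G_i=1$, and from $H$ otherwise. The resulting triples $(X_i,G_i,Y_i)$ are i.i.d., with $X\sim P$, $\mathbb E[G\mid X]=t(X)$ and $\mathbb E[Y\mid X]=\mu(X)$. On $\mathcal P^X$ we also have $\mathbb E[GY\mid X]=t(X)\mu(X)$ and $\Gamma=2\int t\mu\,dP$.

We use the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is computed with observation $i$ deleted.

### C.1 Proof of the upper bound in Theorem 2

Let $N_x$ count the observations in category $x$, and let $p_x=P(\{x\})$. Define
$$T=\sum_{x:N_x\ge2}\frac1{N_x-1}\sum_{\substack{i\ne j\\X_i=X_j=x}}G_iY_j,\qquad S=\sum_{i:N_{X_i}=1}G_iY_i,\qquad Z=\sum_{x:N_x=2}\ \prod_{i:X_i=x}G_i .$$
The method is
$$\hat\delta^X=\frac2n\big(T+\operatorname{clip}(S,V)\big),\qquad V=2\sqrt{mZ_+}.$$

Deleting an observation changes $T$ by at most $3$ and $S$ by at most $1$, so both have variance $O(n)$. It changes $Z$ only if its category has two or three members, and then by $1$. Hence $\operatorname{Var}Z\le\min(n,3m)$, and
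$$\mathbb E\big|V-2\sqrt{m\,\mathbb EZ}\big|\le2\sqrt m\ \mathbb E|Z-\mathbb EZ|^{1/2}\lesssim m^{1/2}\min(m,n)^{1/4}.\tag{8}$$
Here $\mathbb EZ=\binom n2\sum_xp_x^2(1-p_x)^{n-2}t(x)^2\ge0$.

On $\mathcal P^{Y|X}$ we have $\mathbb ET=\mathbb EZ=0$. So $\mathbb E|\hat\delta^X|\le\frac2n(\mathbb E|T|+\mathbb EV)$ has the required order.

On $\mathcal P^X$ we have $\mathbb E(T+S)=n\Gamma/2$. The Cauchy–Schwarz inequality gives
$$|\mathbb ES|\le\sum_xnp_x(1-p_x)^{n-1}|t(x)|\le2\sqrt{m\,\mathbb EZ}.$$
Therefore
$$|S-\operatorname{clip}(S,V)|=(|S|-V)_+\le|S-\mathbb ES|+\big|V-2\sqrt{m\,\mathbb EZ}\big|,$$
and (8) gives the required bound on $\mathbb E|\hat\delta^X-\Gamma|$. ∎

For an arbitrary pair, at most $m$ observations are alone in their category. Thus $|S|\le m$ and $|\mathbb ET-n\int t\mu\,dP|\le m$. This proves the estimation bound mentioned after Theorem 2.

### C.2 Bounding the imbalance

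The statistic $Z$ in the next proof is that of Chan et al. (2014).

**Lemma 4.** *Let $(C_i,G_i)$, $i\le n$, be i.i.d. in $\{1,\dots,m\}\times\{-1,1\}$. Write $p_c=\Pr(C=c)$, $t_c=\mathbb E[G\mid C=c]$ and $D=\sum_cp_c|t_c|$. Let $\kappa$ be one plus the expected number of categories observed at least twice, and put $\rho=(1/n+m/n^2)^{1/2}\kappa^{1/4}$. There is a statistic $U\ge0$ such that $\mathbb E(D-U)_+\lesssim\rho$ always, and $\mathbb EU\lesssim\rho$ when $D=0$.*

*Proof.* With category counts $N_c$, set
$$Z=\sum_{c:N_c\ge2}\frac1{N_c}\sum_{\substack{i\ne j\\C_i=C_j=c}}G_iG_j,\qquad W=\sum_c(N_c-1)_+t_c^2,\qquad w=\mathbb EW .$$
Given the categories, $Z$ has mean $W$. Its summands are independent, with variances at most $2+4(N_c-1)t_c^2$. The Efron–Stein inequality gives
$$\operatorname{Var}W\le\mathbb E\sum_{c:N_c\ge2}N_ct_c^4\le2w.$$
Hence $\mathbb EZ=w$ and $\operatorname{Var}Z\le2\kappa+6w$.

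If $np_c\ge2$, then $\mathbb E(N_c-1)_+\ge np_c/2$. Otherwise $\mathbb E(N_c-1)_+\ge\Pr(N_c=2)\gtrsim(np_c)^2$. By Cauchy–Schwarz, for a universal constant $C_0$,
$$D^2\le w\sum_{c:p_c>0}\frac{p_c^2}{\mathbb E(N_c-1)_+}\le wQ,\qquad Q=C_0\Big(\frac1n+\frac m{n^2}\Big).$$

Take $U=\sqrt{2QZ_+}$. If $D=0$, then $w=0$ and $\mathbb EU\le\sqrt{2Q}\,(2\kappa)^{1/4}$. In general, $U\ge D$ unless $Z<w/2$, so
$$\mathbb E(D-U)_+\le\sqrt{Qw}\,\min\Big\{1,\frac{8\kappa+24w}{w^2}\Big\}\lesssim\sqrt Q\,\kappa^{1/4}.$$
The last step follows by treating $w\le\sqrt\kappa$ and $w>\sqrt\kappa$ separately. ∎

Since $\kappa\le1+\min(m,n)$, we always have $\rho\lesssim m^{1/4}n^{-1/2}+m^{1/2}n^{-3/4}$. If $\max_cp_c\lesssim1/m$ and $m\lesssim n^2$, then $\kappa\lesssim\min(m,n^2/m)$, and so $\rho\lesssim m^{1/4}n^{-1/2}$.

### C.3 The case $\alpha<d/4$, and proof of Proposition 1

**Lemma 5.** *Let $\alpha<d/4$, and let $\varepsilon_n$ be the upper bound claimed in Theorem 3 or 4. There is a statistic $V\ge0$ such that $\mathbb EV\lesssim\varepsilon_n$ on $\mathcal P^{Y|X}$, and*
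$$\mathbb E\Big(2\Big|\int gt\,dP\Big|-V\Big)_+\lesssim\varepsilon_n$$
*for every pair in the model and every $g\in C^\beta$.*

*Proof.* Fix an integer $k\ge\max(\alpha,\beta)$. Partition $\mathcal X$ into dyadic cubes of side $2^{-j}$. On each cube take the tensor Bernstein basis of degree $k$ in each variable, extended by zero. These $(k+1)^d2^{jd}$ functions $B_c$ are nonnegative and sum to one.

Assign observation $i$ to category $c$ with probability $B_c(X_i)$. Lemma 4 then supplies a statistic $U_j$ for
$$D_j=\sum_c\Big|\int B_ct\,dP\Big|.$$
Its two error bounds are of order
$$\rho_j=2^{jd/4}n^{-1/2}+2^{jd/2}n^{-3/4}\ \text{ in }\mathcal A,\qquad \rho_j=2^{jd/4}n^{-1/2}\ \text{ in }\mathcal B,$$
the latter provided $2^{jd}\lesssim n^2$. We use levels $0\le j\le J$, where $2^J\asymp n^{3/(2d+4\alpha)}$ in $\mathcal A$ and $2^J\asymp n^{2/(d+4\alpha)}$ in $\mathcal B$. In both models,
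$$\rho_J\asymp2^{-J\alpha},\qquad\rho_j\le2^{-(J-j)d/4}\rho_J.\tag{9}$$

If $q$ is a polynomial of degree at most $k$ on each level-$j$ cube, its Bernstein coefficients are $O(\|q\|_\infty)$. Hence $|\int qt\,dP|\lesssim\|q\|_\infty D_j$. A function $g\in C^\gamma$ with $0<\gamma\le k$ is within $O(2^{-j\gamma})$ of its piecewise Taylor polynomial $g_j$. Writing $g=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(g-g_J)$ gives
$$\Big|\int gt\,dP\Big|\lesssim\sum_{j\le J}2^{-j\gamma}D_j+2^{-J\gamma}\|t\|_{L^2(P)}.\tag{10}$$

For $\alpha>0$, apply (10) to $g=t$. The left side is $\|t\|^2_{L^2(P)}$, and solving the quadratic inequality gives
$$\|t\|_{L^2(P)}\lesssim2^{-J\alpha}+\Big(\sum_{j\le J}2^{-j\alpha}D_j\Big)^{1/2}\lesssim2^{-J\alpha}+\sum_{j\le J}2^{(J-j)\alpha}D_j .$$
For $\alpha=0$ this bound is trivial. Substituting it into (10), there is a constant $C_1$ such that every $g\in C^\beta$ satisfies
$$2\Big|\int gt\,dP\Big|\le C_1\Big(2^{-J(\alpha+\beta)}+\sum_{j\le J}u_jD_j\Big),\qquad u_j=2^{-j\beta}+2^{-J\beta+(J-j)\alpha}.$$
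Define $V$ as the right side with $U_j$ in place of $D_j$. Both expectations in the lemma are then $\lesssim2^{-J(\alpha+\beta)}+\sum_ju_j\rho_j$, and $2^{-J(\alpha+\beta)}\lesssim\varepsilon_n$ by the choice of $J$.

By (9) and $\alpha<d/4$, the second part of $u_j$ contributes $O(2^{-J(\alpha+\beta)})$. So does the first part when $\beta<d/4$.

Now let $\beta\ge d/4$. The sum $\sum_j2^{j(d/4-\beta)}n^{-1/2}$ is $O(n^{-1/2})$, with an extra factor $\log n$ if $\beta=d/4$. This finishes the proof for $\mathcal B$.

In $\mathcal A$ the logarithm is absorbed, because $3(\alpha+\beta)/(2d+4\alpha)<1/2$ when $\beta=d/4$. There remains $\sum_j2^{j(d/2-\beta)}n^{-3/4}$. This is $O(2^{-J(\alpha+\beta)})$ if $\beta<d/2$, and $O(n^{-3/4}\log n)$ otherwise. ∎

For all real $x,y$,
$$|\operatorname{clip}(x,V)-y|\le|x-y|+(|y|-V)_+.\tag{11}$$
Take $\hat\delta^X=\operatorname{clip}(\hat\Gamma,V)$. On $\mathcal P^{Y|X}$, use $|\hat\delta^X|\le V$. On $\mathcal P^X$, use (11) with $y=\Gamma=2\int f^Kt\,dP$. Lemma 5 then gives the upper bounds in Theorems 3 and 4 for $\alpha<d/4$.

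*Proof of Proposition 1.* Let $\hat x$ be the point of $[\tilde\delta-\omega_n,\tilde\delta+\omega_n]$ nearest to $\hat\Gamma$, so that $|\hat x|\le2$. Put $\hat\delta^X=\operatorname{clip}(\hat x,V)$. On $\mathcal P^{Y|X}$ we again use $|\hat\delta^X|\le V$.

Outside an event of probability at most $n^{-1/2}$, the interval contains $\delta^X$. In that case
$$|\hat x-\delta^X|\le\min\{2\omega_n,\ |\hat\Gamma-\delta^X|\}.$$
Apply (11) and Lemma 5 with $y=\delta^X$. The first term of the minimum gives the estimation bound. The second gives the misattribution bound on $\mathcal P^X$, where $\delta^X=\Gamma$. ∎

### C.4 The case $\alpha\ge d/4$

This upper bound has the familiar order noted in Section 2.3. For completeness, we prove it for arbitrary $P$ by differencing neighboring observations, in the spirit of Yatchew (1997).

Let $D$ be the dimension of the space of polynomials of degree at most $k$, where $k\ge\max(\alpha,\beta)$. Let $J$ be the least integer with $2^{Jd}\ge n$. Give each observation weight $w_i=1$, and visit the dyadic cubes from level $J$ down to level $0$. While the current cube contains more than $D$ observations of positive weight:

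1. Choose $D+1$ of them, and a nonzero $v\in\mathbb R^n$ supported on them with $\sum_iv_iq(X_i)=0$ for all such polynomials $q$.
2. Scale $v$ as far as possible subject to $v_i^2\le w_i$ for all $i$.
3. Record $v$ and replace each $w_i$ by $w_i-v_i^2$.

All choices follow a fixed rule that depends only on the covariates. Each step sends a positive weight to zero, and after level $j$ at most $D2^{jd}$ weights are positive. So $O(2^{jd})$ vectors are recorded at level $j$, and at the end $\sum_iw_i\le D$.

Let $A=\sum vv^{\mathsf T}$. Then $A_{ii}=1-w_i$. Since $(v^{\mathsf T}z)^2\le(D+1)\sum_iv_i^2z_i^2$, we also have $\|A\|_{\mathrm{op}}\le D+1$. Let $A^\circ$ be $A$ with its diagonal set to zero, and define
$$\hat\delta^X=-\frac2n\,G^{\mathsf T}A^\circ Y .$$

Write $\mathbf t,\boldsymbol\mu$ for the vectors of values of $t,\mu$ at the sample points. Given the covariates, the pairs $(G_i,Y_i)$ are independent and bounded. So $G^{\mathsf T}A^\circ Y$ has conditional variance
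$$\lesssim\|A^\circ\mathbf t\|^2+\|A^\circ\boldsymbol\mu\|^2+\|A^\circ\|_F^2\lesssim n .$$
The conditional mean of $\hat\delta^X$ is
$$\frac2n\Big(\sum_i(1-w_i)t(X_i)\mu(X_i)-\mathbf t^{\mathsf T}A\boldsymbol\mu\Big),$$
which vanishes on $\mathcal P^{Y|X}$.

On $\mathcal P^X$, the first term estimates $\Gamma$ with error $O(n^{-1/2})$, and $\mu=f^K\in C^\beta$. A level-$j$ vector annihilates the Taylor polynomials of $t$ and $\mu$ on its cube, so $|v^{\mathsf T}\mathbf t|\lesssim2^{-j\alpha}$ and $|v^{\mathsf T}\boldsymbol\mu|\lesssim2^{-j\beta}$. Therefore
$$\frac1n|\mathbf t^{\mathsf T}A\boldsymbol\mu|\lesssim\frac1n\sum_{j\le J}2^{j(d-\alpha-\beta)}\lesssim n^{-1/2}+n^{-(\alpha+\beta)/d}.$$
Since $\mathcal B(\alpha,\beta)\subseteq\mathcal A(\alpha,\beta)$, this proves the remaining upper bounds in Theorems 3 and 4.

For the last assertion of Theorem 3, the rates give the root-$n$ condition $\alpha+3\beta\ge d$ when $\alpha<d/4$, and $\alpha+\beta\ge d/2$ when $\alpha\ge d/4$. In each range of $\alpha$, the condition that applies is implied by the other one. ∎
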